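# Agnostic Contextual CDF Regression Is Hard in $L^p$ for Every $1\le p<2$, Assuming Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual CDF regression fits a convex combination of $d$ context-dependent cumulative distribution functions (CDFs) to one response per context. Its theory rests on squared loss, and the extension to the more robust least absolute deviation loss was left open. We show that the obstacle is computational. Let $\mathrm{OPT}_p$ be the $L^p$ distance from the true contextual CDF to the best convex combination. For $1\le p<2$, error $3\,\mathrm{OPT}_p+\epsilon$ is attainable from $\mathrm{poly}(1/\epsilon)\log d$ samples. However, if learning parity with noise in dimension $k$ requires time $2^{k^\alpha}$ for some $\alpha\in(2/3,1)$, then no $\mathrm{poly}(d,1/\epsilon)$-time algorithm attains error $2^{(\log d)^\rho}\,\mathrm{OPT}_p+\epsilon$ for any $\rho<3-2/\alpha$. This holds for improper estimators, binary responses, uniform contexts, and a basis with constant restricted eigenvalue. Under the same assumption, the same factor is unattainable for agnostic estimation of a mixture of known distributions in total variation. Unconditionally, statistical query algorithms with any fixed polynomial budget lose a power of $d$. The threshold at least squares is sharp: polynomial time suffices for factor $3$ at $p=2$, and indeed at every fixed even $p$. For $1\le p<2$, it suffices for factor $O(d^{1/p-1/2})$.

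## 1 Introduction

Least absolute deviation (LAD) is the oldest alternative to least squares. It is convex, it limits the influence of gross errors, and it combines readily with variable selection (Wang et al., 2007). It is also natural for distribution functions. The $L^1$ distance between two CDFs is their Wasserstein distance, and for binary responses it equals the fraction of responses that must be altered to turn one model into the other.

Zhang et al. (2024) introduced *contextual CDF regression*, in which the conditional CDF of a response is a convex combination of $d$ known basis functions. Azizzadenesheli et al. (2024) developed lasso, elastic net, and Dantzig selector estimators for this model, with errors that depend only logarithmically on $d$. All of these methods are built on squared loss, and the latter paper asks for a counterpart under LAD loss.

Much would be gained from one. If a fraction $\nu$ of the responses is corrupted, the guarantee for least squares is of order $\sqrt\nu$, whereas $L^1$ error of order $\nu$ is statistically attainable. Substituting absolute loss into the objective does not achieve this. A one-sample empirical CDF takes only the values $0$ and $1$, so the resulting objective is linear on the simplex and is minimized by a single basis function. The real question is whether *any* efficient method has the robustness expected of LAD.

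In this paper, we prove that none does, under a subexponential hardness assumption for learning parity with noise (LPN). The conclusion holds for every $L^p$ loss with $1\le p<2$, and it excludes all constant and polylogarithmic approximation factors. Since $p=2$ admits a constant factor, least squares is exactly the boundary of tractability in the range $1\le p\le 2$.

The reduction arranges each LPN query as a matrix, multiplies it by a random invertible matrix, and discards the multiplier. The regression function that results is pseudorandom and orthogonal to every centered basis function. Nevertheless, it is extremely close to a convex combination of the basis in every $L^p$ with $p<2$.

### 1.1 Outline

Section 1.2 defines the problem, and Appendix A collects notation. Section 2 reviews earlier work. Section 3 states the results and explains the ideas behind them. Section 4 proves the main theorem, and Section 5 illustrates its key estimate numerically. The remaining proofs are in Appendices B to D.

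### 1.2 Model and Setup

A *contextual CDF* is a measurable function $F:\mathcal X\times\mathbb R\to[0,1]$ such that $F(x,\cdot)$ is a CDF for each context $x$. Fix a basis $\Phi=(\phi_1,\dots,\phi_d)$ of contextual CDFs and a probability measure $\mathfrak m$ on $\mathbb R$. For $\theta\in\Delta^{d-1}$, write $F_\theta=\theta^\top\Phi$.

We observe i.i.d. samples $(x^{(j)},y^{(j)})$, $j\in[n]$, with $x^{(j)}\sim P_X$ and $y^{(j)}\sim F(x^{(j)},\cdot)$. The setting is *agnostic*, meaning that $F$ need not equal any $F_\theta$. With $X\sim P_X$ and $T\sim\mathfrak m$ independent, define

$$
\|G\|_p=\big(\mathbb E|G(X,T)|^p\big)^{1/p},\qquad
\mathrm{OPT}_p=\min_{\theta\in\Delta^{d-1}}\|F_\theta-F\|_p,\qquad
\Sigma=\mathbb E\big[\Phi(X,T)\Phi(X,T)^\top\big].
$$

Here $\Sigma$ is the expected Gramian matrix of Azizzadenesheli et al. (2024). If $\Sigma\succeq\kappa I_d$, then their restricted eigenvalue condition holds with constant $\kappa$ over every support.

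We count one sample, one draw from $\mathfrak m$, or one evaluation of a basis function as one step. Basis values are rational numbers of polynomial bit length.

**Definition 1** (Efficient learner). *An efficient learner with factor $\Lambda(d)$ in $L^p$ receives $\epsilon\in(0,1)$ and runs in time $\mathrm{poly}(d,1/\epsilon)$. It outputs a function $\hat F$, which can be evaluated within the same time bound, such that with probability at least $0.9$,*

$$
\|\hat F-F\|_p\le\Lambda(d)\,\mathrm{OPT}_p+\epsilon. \tag{1}
$$

The output may be improper: it need not be a combination of the basis functions, or even a CDF.

## 2 Related Work

Contextual CDF regression has been studied under squared loss in finite dimension (Zhang et al., 2024), under sparsity (Azizzadenesheli et al., 2024), and in infinite dimension with applications to decision making (Hu et al., 2025). Zhang et al. also bound the effect of model mismatch on ridge regression.

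On the statistical side, factor $3$ in $L^1$ goes back to the minimum distance method of Yatracos (1985); see also Devroye & Lugosi (2001). Selecting among finitely many candidate distributions in this way is computationally efficient (Mahalanabis & Štefankovič, 2008). Our Corollary 1 shows that, under LPN, competing with their convex hull is not. Li et al. (2026) study $L^1$ distance to a scalar regression function under misspecification. They note that absolute loss minimization can fail even in a well-specified model, and they develop an alternative based on sign tests.

Statistical query (SQ) lower bounds for robust estimation were proved by Diakonikolas et al. (2017), and for robust linear regression with Gaussian covariates by Diakonikolas et al. (2019; 2026). Efficient distribution-free regression is possible when the corrupted samples are selected at random (Chen et al., 2021). In our setting, the corruption may depend on the context. Superconstant inapproximability is known for nonlinear models such as halfspaces (Daniely, 2016) and single neurons (Diakonikolas et al., 2022). In our problem the model is linear and the loss is convex, and the difficulty comes from seeing only one noisy response per context. To our knowledge, cryptographic inapproximability for this problem, and the threshold at $p=2$, are new.

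Several of our tools are established ones. Noisy parity was used to explain the hardness of agnostic learning by Kalai et al. (2008). Functions that are orthogonal to low-degree polynomials and close to the model class underlie the lower bounds of Dachman-Soled et al. (2015). The character sum in Lemma 1 is classical (Delsarte, 1978). Fourier analysis of matrix rank has been used for communication lower bounds by Sun & Wang (2012) and Sherstov & Storozhenko (2024), and the latter construct dual objects that annihilate low-rank characters. Indeterminate moment problems for ranks also arise in arithmetic statistics (Heath-Brown, 1994). Our contribution is to approximate this character sum by a low-rank function in every $L^p$ with $p<2$, and to realize it as a regression function from LPN samples.

## 3 Main Results

### 3.1 Cryptographic Lower Bound

An LPN sample with secret $u\in\mathbb F_2^k$ and noise rate $\tau$ is a pair $(a,\langle a,u\rangle+e)$, where $a\in\mathbb F_2^k$ is uniform and $e\sim\mathsf{Bernoulli}(\tau)$ is independent of $a$ (Blum et al., 1993).

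**Assumption 1** (LPN with exponent $\alpha$). *For some constant $\tau\in(0,1/2)$, no randomized algorithm running in time $2^{k^\alpha}$ can, for all large $k$, distinguish LPN samples with a uniformly random secret from uniformly random pairs with success probability at least $2/3$ in each case.*

The fastest known algorithms take time $2^{\Theta(k/\log k)}$ (Blum et al., 2003), so the assumption is consistent with current knowledge for every $\alpha<1$.

**Theorem 1** (Cryptographic lower bound). *Fix $p\in[1,2)$, $\alpha\in(2/3,1)$, and $0<\rho<3-2/\alpha$. Under Assumption 1 with exponent $\alpha$, there is no efficient learner in $L^p$ with factor*

$$
\Lambda(d)=2^{(\log d)^\rho}.
$$

*This remains true if the learner must succeed only when:*

1. *the responses are binary and $P_X$ is the uniform distribution on a Boolean cube;*
2. *the Gramian matrix satisfies $\Sigma\succeq I_d/4$;*
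3. *$\epsilon=d^{-o(1)}$, and the minimum defining $\mathrm{OPT}_p$ is restricted to $\|\theta\|_0\le s$ with $s=d^{o(1)}$.*

If Assumption 1 holds for all $\alpha<1$, the theorem excludes the almost polynomial factors $2^{(\log d)^{1-\delta}}$ for every $\delta\in(0,1)$. For binary responses, the Kolmogorov–Smirnov, Wasserstein, and total variation distances coincide at each context. Hence the theorem applies to all three.

We prove Theorem 1 in Section 4. The mechanism is a balance between two rates. The nullity $J$ of a random square binary matrix equals $j$ with probability about $2^{-j^2}$. Our reduction produces a centered regression function proportional to

$$
g(J),\qquad\text{where } g(j)=\prod_{i=1}^j(1-2^i)\text{ and }g(0)=1. \tag{2}
$$

The size of $g(j)$ is about $2^{j^2/2}$, so nullity $j$ contributes about $2^{-(1-p/2)j^2}$ to $\mathbb E|g(J)|^p$. When $p<2$, nearly all of this mass lies on the first few nullities. There, $g(J)$ can be interpolated by a low-degree polynomial in $2^J$. Since $2^J$ counts kernel vectors, such a polynomial is a combination of parities indexed by low-rank matrices, and these parities form our basis. At $p=2$ the mass moves to the largest nullities, and the approximation fails.

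The case $p=1$ has consequences for two familiar problems, which we prove in Appendix B.

**Corollary 1** (Corrupted responses and mixture estimation). *Under the hypotheses of Theorem 1 on $\alpha$ and $\rho$, including Assumption 1, let $\Lambda(d)=2^{(\log d)^\rho}$. No algorithm performs either of the following tasks with probability $0.9$.*

1. *Responses are drawn from $F_{\theta_*}$ and passed through an unknown context-dependent channel that alters them with overall probability at most $\nu$. Given $\nu$, output $\hat F$ with $\|\hat F-F_{\theta_*}\|_1\le\Lambda(d)\nu$ in time $\mathrm{poly}(d,1/\nu)$.*
2. *Known distributions $P_1,\dots,P_d$ on a finite set can be sampled and evaluated. From samples of an arbitrary $P$, output in time $\mathrm{poly}(d,1/\epsilon)$ a probability mass function $\hat P$ with*
$$
\mathrm{TV}(\hat P,P)\le\Lambda(d)\min_{\theta\in\Delta^{d-1}}\mathrm{TV}\Big(\sum_i\theta_iP_i,\,P\Big)+\epsilon .
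$$

*In both tasks, the output must be evaluable within the stated time.*

### 3.2 Statistical Query Lower Bound

An SQ algorithm (Kearns, 1998) submits functions $\xi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error called the tolerance. Its computation between queries is unrestricted. For such algorithms the loss is polynomial, and no hardness assumption is needed.

**Theorem 2** (Statistical query lower bound). *Fix $p\in[1,2)$ and $R\in\mathbb N$, and let $c=(2-p)/(2000R^2)$. There are arbitrarily small $\nu>0$, and for each of them infinitely many $d$, admitting a finite family of instances with a common basis such that:*

1. *every instance has binary responses, uniform contexts, $\Sigma\succeq I_d/4$, and $\mathrm{OPT}_p\le\nu$;*
2. *on a uniformly random instance and against a suitable oracle, every algorithm making at most $d^R$ queries of tolerance $d^{-R}$ has $\|\hat F-F\|_p>\nu^{1-c}$ with probability at least $1-1/d$.*

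*For the smallest of these $d$, the error also exceeds $d^c\nu$ with the same probability.*

The proof, in Appendix C, uses the same instances as Theorem 1. Secrets with different column spaces give exactly orthogonal regression functions, so the counting argument of Blum et al. (1994) applies. Since $d$ may grow with $\nu$ fixed, the theorem also excludes constant factors at SQ budgets $C(\epsilon)\,d^R$, for any function $C$.

### 3.3 Upper Bounds

Three positive results locate the lower bounds. The first shows that the difficulty is purely computational.

**Theorem 3** (Information-theoretic upper bound). *Fix $p\in[1,2]$ and $\epsilon,\delta\in(0,1/2)$. If $n\ge C\epsilon^{-2p-2}\log(d/\delta)$, then some estimator $\hat\theta\in\Delta^{d-1}$ satisfies $\|F_{\hat\theta}-F\|_p\le3\,\mathrm{OPT}_p+\epsilon$ with probability at least $1-\delta$.*

The second shows that Theorem 1 cannot be extended to $p=2$ or to any larger even exponent.

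**Theorem 4** (Even exponents). *Fix an even $p\ge2$ and $\epsilon,\delta\in(0,1/2)$. If $n\ge C_p\,\epsilon^{-2p}\log(d/\delta)$, then an estimator $\hat\theta\in\Delta^{d-1}$ computable in time $\mathrm{poly}(d^p,n)$ satisfies $\|F_{\hat\theta}-F\|_p\le3\,\mathrm{OPT}_p+\epsilon$ with probability at least $1-\delta$.*

The third shows that a polynomial factor is attainable below $p=2$.

**Theorem 5** (Exponents below two). *For every $p\in[1,2)$, there is an efficient learner in $L^p$ with factor $9\,d^{1/p-1/2}$.*

The exponents of $d$ in Theorems 2 and 5 both vanish linearly as $p\uparrow2$. None of the three upper bounds needs an eigenvalue condition.

We prove them in Appendix D by the minimum distance method, which minimizes the largest correlation between the residuals and a class of test functions. Theorem 3 is Yatracos's argument on a finite net, and is included for completeness. Theorem 4 uses polynomials of degree $p-1$ in the basis, giving a higher-order version of the residual constraint in the Dantzig selector (Candes & Tao, 2007). Theorem 5 uses the basis after the change of density of Lewis (1978).

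### 3.4 Comparison to Squared Loss

Since $|F_\theta-F|\le1$, we have $\mathrm{OPT}_2\le\mathrm{OPT}_p^{p/2}$ for $p\le2$. Theorem 4 with exponent $2$ therefore gives $L^p$ error $3\,\mathrm{OPT}_p^{p/2}+\epsilon$. For $p=1$, this is the square-root guarantee mentioned in the introduction. Theorem 2 shows that no SQ algorithm with a fixed polynomial budget can raise this exponent to $1-o(1)$. We do not determine the best attainable exponent.

The hard instances have a well-conditioned Gramian and a sparse approximant, as the lasso analysis requires. Only exact specification fails. Their difficulty is therefore distinct from that of sparse regression with an ill-conditioned design. Indeed, if $F(x,\cdot)$ were observed at each sampled context, the problem would be a convex program for every $p\ge1$.

## 4 Proof of Cryptographic Lower Bound

Let $B$ be uniform on $\mathbb F_2^{\ell\times\ell}$, and let $J=J(B)$ be its nullity. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, we have

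$$
\tfrac14\,2^{\binom{j+1}2}\le|g(j)|\le2^{\binom{j+1}2}, \tag{3}
$$

$$
\mathbb P(J=0)\ge\tfrac14,\qquad \mathbb P(J=j)\le4\cdot2^{-j^2}. \tag{4}
$$

For the last inequality, there are at most $4\cdot2^{j(\ell-j)}$ subspaces of dimension $j$, and each lies in the kernel of $B$ with probability $2^{-\ell j}$.

We first identify $g$ as an average of the parities $\chi_M(B)=(-1)^{\operatorname{tr}(MB)}$. The formula is classical, and we include a short proof.

**Lemma 1** (Average of full-rank parities). *If $M$ is uniform on $\mathrm{GL}_\ell(\mathbb F_2)$, then for every fixed $B\in\mathbb F_2^{\ell\times\ell}$,*

$$
\mathbb E_M[\chi_M(B)]=\frac{g(J(B))}{g(\ell)}.
$$

*Proof of Lemma 1.* The law of $M$ is invariant under multiplication on either side by an invertible matrix. We may therefore take $B$ diagonal, with $r=\ell-J(B)$ ones followed by zeros. Define

$$
S(\ell,r)=\sum_{M\in\mathrm{GL}_\ell(\mathbb F_2)}(-1)^{M_{11}+\dots+M_{rr}}.
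$$

Suppose $r\ge1$. If $M_{i1}=1$ for some $i\ge2$, take the smallest such $i$ and add row $i$ to row $1$. This involution preserves invertibility, flips $M_{11}$, and fixes the other diagonal entries. All such terms therefore cancel.

In the remaining matrices, the first column is $e_1$, the rest of the first row is arbitrary, and the lower right block is invertible. Thus $S(\ell,r)=-2^{\ell-1}S(\ell-1,r-1)$. Since $S(j,0)=|\mathrm{GL}_j(\mathbb F_2)|=2^{\binom j2}|g(j)|$, iterating gives

$$
S(\ell,r)=(-1)^r\,2^{\binom\ell2}\,|g(\ell-r)|.
$$

Divide by $S(\ell,0)$ and note that $g(j)$ has sign $(-1)^j$. ∎

Thus $g(J)$ involves only parities of full rank. The next lemma shows that it is nevertheless close to a combination of parities of low rank.

**Lemma 2** (Low-rank approximation). *Fix $p\in[1,2)$ and integers $D\ge24/(2-p)$ and $\ell\ge2D$. There are real numbers $w_0,\dots,w_D$ such that*

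$$
G(B)=\sum_{M:\ \operatorname{rank}M\le D}w_{\operatorname{rank}M}\,\chi_M(B)
$$

*satisfies*

$$
\sum_{M:\ \operatorname{rank}M\le D}|w_{\operatorname{rank}M}|\le|g(\ell)|
\qquad\text{and}\qquad
\|G-g(J)\|_p\le132\cdot2^{-3(2-p)D^2/16}. \tag{5}
$$

*Proof of Lemma 2.* Let $G=\pi(2^J)$, where $\pi$ is the polynomial of degree at most $D$ with $\pi(2^m)=g(m)$ for $0\le m\le D$. In Lagrange form,

$$
\pi(z)=\sum_{m=0}^Db_m\prod_{i\ne m}(z-2^i),\qquad b_m=\frac{g(m)}{\prod_{i\ne m}(2^m-2^i)},
$$

where $i$ ranges over $\{0,\dots,D\}$. The two parts of the denominator satisfy

$$
\prod_{i<m}(2^m-2^i)\ge\tfrac14\,2^{m^2},\qquad
\prod_{m<i\le D}(2^i-2^m)\ge\tfrac14\,2^{\binom{D+1}2-\binom{m+1}2}.
$$

Together with (3), this gives $|b_m|\le16\cdot2^{m-\binom{D+1}2}$, and hence

$$
\sum_{m=0}^D|b_m|\le32\cdot2^{-\binom D2}. \tag{6}
$$

We will twice use the identity

$$
jD-\binom D2=\binom{j+1}2-\binom{j-D+1}2\qquad(j\ge D). \tag{7}
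$$

First, we establish the form of $G$. Counting kernel vectors gives

$$
2^{J(B)}=\sum_{v\in\mathbb F_2^\ell}\mathbb 1\{Bv=0\}=2^{-\ell}\sum_{v,v'\in\mathbb F_2^\ell}\chi_{vv'^\top}(B). \tag{8}
$$

Since $\chi_M\chi_{M'}=\chi_{M+M'}$, a polynomial of degree $D$ in $2^J$ involves only matrices of rank at most $D$. Moreover, $G$ is invariant under multiplication of $B$ on either side by invertible matrices. Its Fourier coefficient at $M$ therefore depends only on $\operatorname{rank}M$.

Next, we bound the coefficients. Let $\|\cdot\|_{\mathsf A}$ denote the sum of absolute Fourier coefficients. This norm is submultiplicative, and (8) gives $\|2^J-2^i\|_{\mathsf A}\le2^{\ell+1}$ for $i\le D$. Thus,

$$
\begin{aligned}
\frac{\|G\|_{\mathsf A}}{|g(\ell)|}
&\overset{(a)}{\le}128\cdot2^{(\ell+1)D-\binom D2-\binom{\ell+1}2}\\
&\overset{(b)}{=}128\cdot2^{D-\binom{\ell-D+1}2}
\overset{(c)}{\le}128\cdot2^{-\binom D2}\le1,
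\end{aligned}
$$

where (a) uses (3) and (6), (b) uses (7), and (c) uses $\ell\ge2D$.

Finally, we bound the error, which vanishes when $J\le D$. For $j>D$, Equations (6) and (7) give

$$
|\pi(2^j)|\le32\cdot2^{jD-\binom D2}\le32\cdot2^{\binom{j+1}2}. \tag{9}
$$

Write $a=1-p/2$, so that $aD\ge12$. Then,

$$
\begin{aligned}
\mathbb E|G-g(J)|^p
&\overset{(a)}{\le}4\cdot33^p\sum_{j>D}2^{-j^2+p\binom{j+1}2}
=4\cdot33^p\sum_{j>D}2^{-aj^2+pj/2}\\
&\overset{(b)}{\le}4\cdot33^p\sum_{j>D}2^{-3aj^2/4}
\overset{(c)}{\le}4\cdot33^p\cdot2^{-3aD^2/4},
\end{aligned}
$$

where (a) uses (3), (4), and (9), (b) holds because $pj/2\le j\le aj^2/4$, and (c) follows from $(D+t)^2\ge D^2+2Dt$ by summing a geometric series. Taking $p$th roots and using $1\le p\le2$ proves (5). ∎

We now define the hard instances. Fix $p\in[1,2)$, integers $D,\ell,N$, and a bias $\beta$ such that

$$
D\ge\frac{24}{2-p},\qquad \ell\ge2D,\qquad DN\ge3\ell^2,\qquad 2^{-\ell}\le\beta\le1. \tag{10}
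$$

Set $\gamma=\beta/|g(\ell)|$. By (3) and (10),

$$
\gamma\,2^{-D^2}\ge2^{-\ell-\binom{\ell+1}2-\ell^2/4}\ge2^{-\ell^2}. \tag{11}
$$

The context $A$ is uniform on $\mathbb F_2^{\ell\times N}$, the response lies in $\{0,1\}$, and $\mathfrak m$ is any probability measure on $[0,1)$. The CDF of a binary response is constant on $[0,1)$, so we specify only that constant.

Let $\sigma_r\in\{-1,1\}$ be the sign of $w_r/g(\ell)$, with $w_r$ from Lemma 2. The basis is indexed by the nonzero matrices $W\in\mathbb F_2^{N\times\ell}$ of rank at most $D$:

$$
\phi_W(A,t)=\frac{1+\sigma_{\operatorname{rank}W}\,\chi_W(A)}2,\qquad t\in[0,1).
$$

Counting matrices supported on the first $D$ columns, and counting rank factorizations, gives

$$
2^{DN}-1\le d\le2^{D(N+\ell)}. \tag{12}
$$

For each $U\in\mathbb F_2^{N\times\ell}$ of rank $\ell$, the true contextual CDF is

$$
F_U(A,t)=\frac{1+\eta_U(A)}2\quad\text{for }t\in[0,1),\qquad
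\eta_U(A)=\beta\,\frac{g(J(AU))}{g(\ell)}. \tag{13}
$$

Equivalently, $\mathbb E[(-1)^Y\mid A]=\eta_U(A)$. The basis does not depend on $U$.

**Proposition 1** (Hard instances). *Assume (10). For every $U$ of rank $\ell$:*

1. *$\Sigma\succeq I_d/4$.*
2. *Some $\theta\in\Delta^{d-1}$ with $\|\theta\|_0\le2^{2\ell^2+1}$ satisfies $\|F_\theta-F_U\|_p\le\gamma\,2^{-(2-p)D^2/8}$.*
3. *If $\|\hat F-F_U\|_1\le\gamma/32$, then $\mathbb E\big[\operatorname{sgn}(2\hat F(A,T)-1)\,\eta_U(A)\big]\ge\gamma/8$.*

*Proof of Proposition 1.* Distinct nontrivial parities are orthonormal and have mean zero. Hence $\Sigma=(I_d+\mathbf 1\mathbf 1^\top)/4$, which proves part 1.

For part 2, the matrix $AU$ is uniform because $U$ has rank $\ell$. Also $\chi_M(AU)=\chi_{UM}(A)$, and the map $M\mapsto UM$ is injective and preserves rank. Let $f(A)=\beta G(AU)/g(\ell)$. Then

$$
f-\mathbb Ef=\sum_{1\le\operatorname{rank}M\le D}\gamma\,|w_{\operatorname{rank}M}|\;\sigma_{\operatorname{rank}M}\,\chi_{UM}.
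$$

Give the index $UM$ the weight $\gamma|w_{\operatorname{rank}M}|$. By (5), these weights sum to at most $\beta\le1$. Distribute the remaining weight equally over any $2^{2\ell^2}$ indices, which exist by (10) and (12). This defines $\theta\in\Delta^{d-1}$ with at most $2^{\ell^2}+2^{2\ell^2}$ nonzero entries.

We have $2F_\theta-1=f-\mathbb Ef+e$, where $e$ is the contribution of the remaining weight. Orthonormality gives $\|e\|_p\le\|e\|_2\le2^{-\ell^2}$. Thus,

$$
\begin{aligned}
\|F_\theta-F_U\|_p
&\le\tfrac12\big(\|f-\eta_U\|_p+|\mathbb Ef|+\|e\|_p\big)
\overset{(a)}{\le}\|f-\eta_U\|_p+2^{-\ell^2}\\
&\overset{(b)}{\le}133\,\gamma\,2^{-3(2-p)D^2/16}
\overset{(c)}{\le}\gamma\,2^{-(2-p)D^2/8},
\end{aligned}
$$

where (a) holds because $\mathbb E\eta_U=0$ by Lemma 1, (b) uses (5) and (11), and (c) holds because $(2-p)D^2/16\ge36$.

For part 3, $|\eta_U|=\gamma$ when $J(AU)=0$, so $\|\eta_U\|_1\ge\gamma/4$ by (4). Let $h=2\hat F-1$, so that $\|h-\eta_U\|_1\le\gamma/16$. Now take expectations in the pointwise inequality $\operatorname{sgn}(h)\,\eta_U\ge|\eta_U|-2|h-\eta_U|$. ∎

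It remains to generate these instances from LPN samples.

*Proof of Theorem 1.* Suppose that such a learner exists. We construct a distinguisher for LPN in every sufficiently large dimension $k$.

*Parameters.* Choose $\alpha'\in(2/3,\alpha)$ with $\rho<3-2/\alpha'$. Set $\beta=1-2\tau$ and

$$
\ell=\lceil k^{\alpha'/2}\rceil,\qquad N=\lceil k/\ell\rceil,\qquad D=\lceil\ell^2\log k/N\rceil .
$$

Then $D=\Theta(k^{3\alpha'/2-1}\log k)$, so $D\to\infty$ and $\ell/D\to\infty$. Hence (10) holds for large $k$. By (12), $\log d=\Theta(k^{\alpha'}\log k)$. Since $3\alpha'-2>\alpha'\rho$, it follows that

$$
D^2/(\log d)^\rho\to\infty\qquad\text{and}\qquad 2^{\ell^2}=d^{o(1)}. \tag{14}
$$

Take $\epsilon=\gamma/64$. By (11), (14), and Proposition 1, the instances $F_U$ satisfy conditions 1 to 3 of the theorem. The signs $\sigma_r$ can be computed by enumeration in time $2^{O(\ell^2)}$, so the basis can be listed and evaluated in time $\mathrm{poly}(d)$.

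*Samples.* We may assume that the LPN dimension is exactly $N\ell$. To arrange this, draw the missing secret bits once, append uniform coordinates to each query, and add their contribution to its label.

Write the secret as $U\in\mathbb F_2^{N\times\ell}$ and each query as $A'\in\mathbb F_2^{\ell\times N}$, so that their inner product is $\operatorname{tr}(A'U)$. The secret has rank $\ell$ with probability at least $1-2^{\ell-N}$.

Given an input pair $(A',y)$, draw a fresh uniform $M\in\mathrm{GL}_\ell(\mathbb F_2)$ and output

$$
(A,y),\qquad A=M^{-1}A'.
$$

The matrix $A$ is uniform and independent of $M$. For LPN input, Lemma 1 gives

$$
\mathbb E[(-1)^Y\mid A]=\beta\,\mathbb E_M\big[(-1)^{\operatorname{tr}(MAU)}\big]=\eta_U(A).
$$

The outputs are therefore exact i.i.d. samples from the instance $F_U$. For uniform input, $Y$ is a fair bit independent of $A$.

*Test.* Run the learner on these samples to obtain $\hat F$, enforcing its time bound during both training and evaluation. Using $O(\gamma^{-2})$ fresh samples, estimate

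$$
\mathbb E\big[\operatorname{sgn}(2\hat F(A,T)-1)\,(-1)^Y\big] \tag{15}
$$

to accuracy $\gamma/20$ with probability $0.99$. Answer "LPN" if the estimate exceeds $\gamma/16$.

For uniform input, (15) equals zero. For LPN input with $U$ of rank $\ell$, with probability at least $0.9$,

$$
\|\hat F-F_U\|_1\le\|\hat F-F_U\|_p
\overset{(a)}{\le}\gamma\,2^{(\log d)^\rho-(2-p)D^2/8}+\frac\gamma{64}
\overset{(b)}{\le}\frac\gamma{32},
$$

where (a) uses (1) and part 2 of Proposition 1, and (b) holds for large $k$ by (14). Part 3 of Proposition 1 then shows that (15) is at least $\gamma/8$.

The test is thus correct with probability greater than $2/3$ in both cases. Its running time is $\mathrm{poly}(d,1/\gamma)=2^{O(k^{\alpha'}\log k)}$, which is less than $2^{k^\alpha}$ for large $k$. This contradicts Assumption 1. ∎

## 5 Numerical Illustration

The change at $p=2$ is visible at small nullities. As $\ell\to\infty$, the classical rank distribution gives $\mathbb P(J=j)\to\omega\,2^j/g(j)^2$, where $\omega=\prod_{i\ge1}(1-2^{-i})\approx0.2888$. The table evaluates this formula. It is not used in the proofs.

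| Nullity $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $g(j)$ | $1$ | $-1$ | $3$ | $-21$ | $315$ | $-9765$ |
| Probability | $0.289$ | $0.578$ | $0.128$ | $5.2\times10^{-3}$ | $4.7\times10^{-5}$ | $9.7\times10^{-8}$ |
| Contribution to $\mathbb E\lvert g(J)\rvert$ | $0.289$ | $0.578$ | $0.385$ | $0.110$ | $0.015$ | $0.001$ |
| Contribution to $\mathbb E\,g(J)^2$ | $0.289$ | $0.578$ | $1.155$ | $2.310$ | $4.621$ | $9.241$ |

Absolute loss is governed by the common contexts, where the low-rank model fits. Squared loss is governed by the rarest contexts. The values at those rare contexts cancel every correlation between the response and the low-rank parities.

## 6 Conclusion

We studied the extension of contextual CDF regression from squared loss to more robust losses. A constant-factor oracle inequality in $L^p$ is statistically attainable for all $1\le p\le2$, with logarithmic dependence on $d$. Under Assumption 1 with $\alpha>2/3$, it is attainable in polynomial time within this range exactly when $p=2$. In particular, no efficient estimator has such a guarantee for LAD loss, even with a sparse approximant and a well-conditioned basis.

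Three questions remain. First, the best exponent of $\mathrm{OPT}_1$ attainable in polynomial time is unknown, and we do not know whether it exceeds $1/2$ for all designs. Second, our results leave open the exponents $p>2$ that are not even integers. Third, the condition $\alpha>2/3$ comes from the scale $\gamma\approx2^{-\ell^2/2}$ of our instances, and a different construction might work for every $\alpha>0$.

## References

- K. Azizzadenesheli, W. Lu, A. Makur, and Q. Zhang. Sparse contextual CDF regression. *TMLR*, 2024.
- A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
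- E. Candes and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 2007.
- S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*, 2021.
- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A*, 1978.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
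- I. Diakonikolas, W. Kong, and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.
- I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. *AISTATS*, 2022.
- I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. R. Heath-Brown. The size of Selmer groups for the congruent number problem, II. *Invent. Math.*, 1994.
- H. Hu, R. Ai, S. Bates, and D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359, 2025.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
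- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Y. Li, H. Han, and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.
- S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Sherstov and A. Storozhenko. The communication complexity of approximating matrix rank. *FOCS*, 2024.
- X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.
- H. Wang, G. Li, and G. Jiang. Robust regression shrinkage and consistent variable selection through the LAD-lasso. *J. Bus. Econom. Statist.*, 2007.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
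- Q. Zhang, A. Makur, and K. Azizzadenesheli. Functional linear regression of cumulative distribution functions. *TMLR*, 2024.

## A Notation

We write $[n]=\{1,\dots,n\}$, $\Delta^{d-1}$ for the probability simplex in $\mathbb R^d$, and $\|\theta\|_0$ for the number of nonzero entries of $\theta$. Total variation distance is denoted by $\mathrm{TV}$, and $\operatorname{sgn}(0)=1$. Logarithms are natural unless a base is shown. The symbol $C$ denotes an absolute constant, and $C_p$ a constant depending only on $p$.

For binary matrices $W$ and $A$ whose product is square, $\chi_W(A)=(-1)^{\operatorname{tr}(WA)}$. These functions form an orthonormal basis under the uniform distribution of $A$. Norms and inner products of functions of a matrix refer to that distribution.

## B Proof of Corollary 1

*Proof.* Use the parameters and samples from the proof of Theorem 1, with $p=1$. Let $\nu=\gamma\,2^{-D^2/8}$, so that $1/\nu\le2^{\ell^2}$ by (11). In each case it suffices to produce $\hat F$ with $\|\hat F-F_U\|_1\le\gamma/32$, since the test (15) then distinguishes LPN.

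For the first task, let $\theta_*$ be the vector from Proposition 1. At context $A$, an optimal coupling converts the Bernoulli law $F_{\theta_*}(A,\cdot)$ into $F_U(A,\cdot)$. It alters the response with probability $|F_{\theta_*}(A,0)-F_U(A,0)|$, whose average is at most $\nu$. The samples are therefore a valid input. By (14), for large $k$ the output satisfies

$$
\|\hat F-F_U\|_1\le(\Lambda(d)+1)\nu\le\gamma/32 .
$$

For the second task, regard $(A,y)$ as a single observation, and define

$$
P_W(A,y)=2^{-\ell N-1}\big(1+(-1)^y\sigma_{\operatorname{rank}W}\,\chi_W(A)\big),\qquad
P(A,y)=2^{-\ell N-1}\big(1+(-1)^y\eta_U(A)\big).
$$

Each $P_W$ is easy to sample and evaluate, and $\mathrm{TV}(\sum_W\theta_WP_W,P)=\|F_\theta-F_U\|_1$. Run the algorithm with $\epsilon=\gamma/64$, and define $\hat F$ by

$$
2\hat F(A,t)-1=2^{\ell N}\big(\hat P(A,0)-\hat P(A,1)\big).
$$

Then $\|\hat F-F_U\|_1\le\mathrm{TV}(\hat P,P)\le\Lambda(d)\nu+\epsilon\le\gamma/32$ for large $k$. ∎

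## C Proof of Statistical Query Lower Bound

*Proof of Theorem 2.* Take any integer $D\ge24/(2-p)$. Set $\ell=6RD$ and $\beta=1$, and take any $N\ge108R^2D$. These parameters satisfy (10). Let $\nu=\gamma\,2^{-(2-p)D^2/8}$, which does not depend on $N$ and tends to zero as $D$ grows.

The family contains one instance $F_U$ for each $\ell$-dimensional subspace of $\mathbb F_2^N$, where the columns of $U$ form a basis of the subspace. There are at least $2^{\ell(N-\ell)}$ instances, and Proposition 1 gives part 1.

By Lemma 1, $\eta_U=\mathbb E_M[\chi_{UM}]$ with $M$ invertible. Every matrix $UM$ in this average has the same column space as $U$. The functions $\eta_U$ in the family therefore have disjoint Fourier supports. They also have $L^2$ norm at most $1$, so Bessel's inequality gives

$$
\sum_U\langle\psi,\eta_U\rangle^2\le1\qquad\text{whenever }|\psi|\le1. \tag{16}
$$

Write a query as $\xi(A,y)=\xi_0(A)+(-1)^y\xi_1(A)$, with $|\xi_1|\le1$. Its expectation under $F_U$ is $\mathbb E\xi_0+\langle\xi_1,\eta_U\rangle$. Let the oracle answer $\mathbb E\xi_0$ whenever this is within tolerance.

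Fix the algorithm's randomness and consider the run in which every answer is $\mathbb E\xi_0$. By (16), each answer is invalid for at most $d^{2R}$ instances. This run is therefore the actual run for all but $d^{3R}$ instances.

Let $\hat F$ be its output, and set $\psi(A)=\int\operatorname{sgn}(2\hat F(A,t)-1)\,d\mathfrak m$. By part 3 of Proposition 1 and (16), the inequality $\|\hat F-F_U\|_1\le\gamma/32$ holds for at most $64/\gamma^2$ instances.

Since $N\ge18\ell$, we have $d\le2^{19DN/18}$ and $\ell(N-\ell)\ge5RDN$. Also $64/\gamma^2\le2^{3\ell^2}\le2^{DN}$. The probability of error at most $\gamma/32$ is thus at most

$$
\frac{d^{3R}+64/\gamma^2}{2^{\ell(N-\ell)}}\le2^{1+3.2RDN-5RDN}\le\frac1d .
$$

Finally, $(2-p)D^2/16\ge36$ implies $\gamma/32\ge\nu\,2^{(2-p)D^2/16}$. By (11), $\log_2(1/\nu)\le\ell^2=36R^2D^2$, so $\gamma/32\ge\nu^{1-c}$. When $N=108R^2D$, Equation (12) gives $\log_2d\le114R^2D^2$, so also $\gamma/32\ge d^c\nu$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the theorem follows. ∎

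## D Proofs of Upper Bounds

Draw independent thresholds $t^{(j)}\sim\mathfrak m$. Set $z_j=(x^{(j)},t^{(j)})$ and $v_j=\mathbb 1\{y^{(j)}\le t^{(j)}\}$, so that $\mathbb E[v_j\mid z_j]=F(z_j)$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_{p,n}$ denote the inner product and norm of the empirical measure of $z_1,\dots,z_n$. Let $q$ be the exponent conjugate to $p$.

Fix a set $\Theta\subseteq\Delta^{d-1}$ and an accuracy $\zeta\in(0,1)$. Let $\Psi$ be a class of tests with $\|\psi\|_{q,n}\le1$ that contains $0$ and is closed under negation. It may depend on $z_1,\dots,z_n$. The estimator $\hat\theta$ is any point that minimizes

$$
\mathcal L(\theta)=\sup_{\psi\in\Psi}\langle\psi,v-F_\theta\rangle_n \tag{17}
$$

over $\Theta$, up to additive error $\zeta$.

**Lemma 3** (Minimum distance bound). *Fix $\theta_0\in\Theta$ and $K\ge1$. Assume that:*

1. *for every $h=F_\theta-F_{\theta_0}$ with $\theta\in\Theta$ and $\|h\|_{p,n}\ge\zeta$, some $\psi\in\Psi$ has $\langle\psi,h\rangle_n\ge\|h\|_{p,n}/K$;*
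2. *$\sup_{\psi\in\Psi}\langle\psi,v-F\rangle_n\le\zeta$;*
3. *$\big|\|H\|_{p,n}^p-\|H\|_p^p\big|\le\zeta^p$ for $H=F_{\theta_0}-F$, and for all $H=F_\theta-F_{\theta_0}$ with $\theta\in\Theta$.*

*Then $\|F_{\hat\theta}-F\|_p\le(2K+1)\|F_{\theta_0}-F\|_p+6K\zeta$.*

*Proof of Lemma 3.* Let $e_0=\|F_{\theta_0}-F\|_p$ and $h=F_{\hat\theta}-F_{\theta_0}$. Condition 3 implies that the corresponding empirical and population norms differ by at most $\zeta$. Hölder's inequality and condition 2 then give $\mathcal L(\theta_0)\le e_0+2\zeta$. If $\|h\|_{p,n}\ge\zeta$, then

$$
\frac{\|h\|_{p,n}}K\overset{(a)}{\le}\langle\psi,v-F_{\theta_0}\rangle_n+\langle-\psi,v-F_{\hat\theta}\rangle_n\overset{(b)}{\le}2\mathcal L(\theta_0)+\zeta\le2e_0+5\zeta,
$$

where (a) uses the test from condition 1 and (b) uses the near-optimality of $\hat\theta$. In either case, $\|h\|_p\le2Ke_0+6K\zeta$. The triangle inequality completes the proof. ∎

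For $\|h\|_{p,n}>0$, define $\psi_h=\operatorname{sgn}(h)|h|^{p-1}/\|h\|_{p,n}^{p-1}$. Then $\|\psi_h\|_{q,n}=1$ and $\langle\psi_h,h\rangle_n=\|h\|_{p,n}$. Let $\theta_*$ attain $\mathrm{OPT}_p$.

*Proof of Theorem 3.* Set $\zeta=\epsilon/9$ and $m=\lceil\zeta^{-2}\rceil$. Let $\Theta$ consist of all averages of $m$ vertices of the simplex, so that $|\Theta|\le d^m$. We use Maurey's argument (Pisier, 1981). Averaging $m$ basis functions drawn independently from $\theta_*$ approximates $F_{\theta_*}$ with expected squared $L^2$ error at most $1/m$. Hence some $\theta_0\in\Theta$ has $\|F_{\theta_0}-F\|_p\le\mathrm{OPT}_p+\zeta$.

Let $\Psi$ consist of $0$ and all $\pm\psi_h$, where $h=F_\theta-F_{\theta'}$, $\theta,\theta'\in\Theta$, and $\|h\|_{p,n}\ge\zeta$. Condition 1 of Lemma 3 holds with $K=1$.

There are at most $2d^{2m}+1$ tests, each bounded by $\zeta^{1-p}$. Apply Hoeffding's inequality conditionally on the $z_j$ for condition 2, and unconditionally for condition 3. By the union bound, both hold with probability $1-\delta$ once $n\ge C\zeta^{-2p}(m\log d+\log(1/\delta))$. Lemma 3 gives error at most $3\,\mathrm{OPT}_p+9\zeta$. ∎

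*Proof of Theorem 4.* Set $\zeta=\epsilon/6$, $\Theta=\Delta^{d-1}$, and $\theta_0=\theta_*$. Let $\Psi$ consist of all functions

$$
\psi=\sum_{(i_1,\dots,i_{p-1})\in[d]^{p-1}}b_{i_1,\dots,i_{p-1}}\,\phi_{i_1}\cdots\phi_{i_{p-1}}
\qquad\text{with}\qquad
\|b\|_1\le(2/\zeta)^{p-1},\quad\|\psi\|_{q,n}\le1 .
$$

Since $p$ is even, $\psi_h=h^{p-1}/\|h\|_{p,n}^{p-1}$. Since $\|\theta-\theta_0\|_1\le2$, this function belongs to $\Psi$ whenever $\|h\|_{p,n}\ge\zeta$. Thus condition 1 holds with $K=1$.

Condition 2 holds if every product of $p-1$ basis functions has empirical correlation at most $\zeta(\zeta/2)^{p-1}$ in absolute value with $v-F$. Condition 3 holds if the empirical means of $|F_{\theta_0}-F|^p$ and of every product of $p$ basis functions are accurate to $(\zeta/2)^p$. By Hoeffding's inequality and the union bound, all of these events hold with probability $1-\delta$ at the stated sample size. Lemma 3 gives the error bound.

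The admissible vectors $b$ form a bounded convex set that contains the unit $\ell^1$ ball and has an efficient separation oracle. Hence $\mathcal L$ can be evaluated to any required accuracy by convex programming in $d^{p-1}$ variables. It is convex and Lipschitz in $\theta$, so the ellipsoid method (Grötschel et al., 1988) finds $\hat\theta$ in time $\mathrm{poly}(d^p,n)$. ∎

The last proof uses the following result from the literature.

**Lemma 4** (Lewis weights; Lewis, 1978; Cohen & Peng, 2015). *Fix $p\in[1,2]$ and nonzero vectors $a_1,\dots,a_n$ spanning $\mathbb R^r$. There are positive weights $\lambda_j$, with sum $r$, such that*

$$
\lambda_j^{2/p}=a_j^\top\Big(\sum_i\lambda_i^{1-2/p}a_ia_i^\top\Big)^{-1}a_j\qquad\text{for all }j .
$$

*Weights $\tilde\lambda_j\in[\lambda_j/2,2\lambda_j]$ can be computed in polynomial time.*

*Proof of Theorem 5.* Set $K=4d^{1/p-1/2}$, $\zeta=\epsilon/(6K)$, $\Theta=\Delta^{d-1}$, and $\theta_0=\theta_*$. Apply Lemma 4 to the nonzero vectors $\Phi(z_j)$, expressed in a basis of their span. Let $\mathcal V\subseteq\mathbb R^n$ be the space of vectors with entries $\tilde\lambda_j^{1-2/p}\,b^\top\Phi(z_j)$, $b\in\mathbb R^d$, where the entry is zero if $\Phi(z_j)=0$. Take $\Psi=\{\psi\in\mathcal V:\|\psi\|_{q,n}\le1\}$.

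To check condition 1, let $h_j=b^\top\Phi(z_j)$ be a nonzero vector, and define

$$
\|h\|_\lambda^2=\sum_j\lambda_j^{1-2/p}h_j^2,\qquad u_j=\frac{\lambda_j^{1-2/p}h_j}{\|h\|_\lambda}.
$$

Hölder's inequality and $\sum_j\lambda_j\le d$ give

$$
\Big(\sum_j|h_j|^p\Big)^{1/p}\le d^{1/p-1/2}\|h\|_\lambda=d^{1/p-1/2}\sum_ju_jh_j .
$$

The Cauchy–Schwarz inequality and Lemma 4 give $|h_j|\le\lambda_j^{1/p}\|h\|_\lambda$, so $|u_j|\le\lambda_j^{1/q}$. For $p=1$, this says that $\max_j|u_j|\le1$. For $p>1$, it gives

$$
\sum_j|u_j|^q\le\sum_j\lambda_j^{1-2/q}u_j^2=1 .
$$

Replacing $\lambda_j$ by $\tilde\lambda_j$ in the numerator of $u_j$ changes each entry by a factor in $[1/2,2]$ and yields a vector in $\mathcal V$. After normalization, this vector satisfies condition 1 with the stated $K$.

For condition 2, $q\ge2$ implies $\|\psi\|_{2,n}\le1$ on $\Psi$. The supremum is therefore at most the $\|\cdot\|_{2,n}$ norm of the projection of $v-F$ onto $\mathcal V$. The square of this norm has conditional expectation at most $d/(4n)$. By Markov's inequality, condition 2 holds with probability $0.95$ if $n\ge5d/\zeta^2$.

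For condition 3, the function $|F_\theta-F_{\theta_0}|^p$ is pointwise $2$-Lipschitz in $\theta$ for the $\ell^1$ norm. The simplex has a net of radius $\zeta^p/8$ and size at most $(C/\zeta^p)^d$. Apply Hoeffding's inequality at accuracy $\zeta^p/2$ on this net and to $|F_{\theta_0}-F|^p$. This gives condition 3 with probability $0.95$ for $n=\mathrm{poly}(d,1/\zeta)$.

Lemma 3 now gives error at most $(2K+1)\mathrm{OPT}_p+\epsilon\le9d^{1/p-1/2}\,\mathrm{OPT}_p+\epsilon$. As in the proof of Theorem 4, the convex function (17) can be minimized in polynomial time. ∎
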